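\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Enc}{\mathsf{E}}
\newcommand{\Cod}{\mathsf{C}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ThD}{ThD}
\DeclareMathOperator{\ExThD}{ExThD}
\DeclareMathOperator{\LI}{LI}
\DeclareMathOperator{\SLI}{SLI}
\DeclareMathOperator{\score}{score}
\newcommand{\gapetd}[1]{\ensuremath{#1}\textsc{-Gap-ExThD}}
\newcommand{\problembox}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

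\title{On the $\Pi_2$-Completeness of Extended Threshold Dimension\\ and the Inapproximability of Threshold Dimension and Ladder Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing the \emph{Extended threshold dimension} of an explicitly given hypothesis class is $\Pi_2$-complete. Manurangsi (2026) showed that this problem is NP-hard and co-NP-hard, and asked for a completeness result. We also locate the approximation factor at which the problem drops to the first level of the polynomial hierarchy. With $n$ the number of points plus hypotheses, factor $2-n^{-\delta}$ is $\Pi_2$-hard for some constant $\delta>0$, whereas factor $2$ is in NP.

For larger factors, we prove that the Extended threshold dimension, the Threshold dimension and the ladder index are NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$. The previous bound was $n^{o(1)}$ under Gap-ETH. This answers Manurangsi's other question.
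\end{abstract}

\section{Introduction}

Let $\cX$ be a finite set and let $\cH\subseteq\{0,1\}^{\cX}$ be a nonempty class of hypotheses. The Threshold dimension measures the longest sequence of points on which $\cH$ realizes every threshold function.

\begin{definition}[Threshold Dimension~\cite{She78,ALMM19}]
$\ThD(\cH)$ is the maximum $d$ for which some $x_1,\dots,x_d\in\cX$ and $t_0,\dots,t_d\in\cH$ satisfy $t_i(x_j)=1\iff j\le i$.
\end{definition}

This quantity comes from model theory and underlies lower bounds for private learning~\cite{ALMM19}. Dmitriev, Franck, Heinzler and Sanyal~\cite{DFHS26} introduced a variant for online learning against an adversary who may replay the learner's earlier predictions. They proved that the variant determines the optimal number of mistakes up to a constant factor.

\begin{definition}[Extended Threshold Dimension~\cite{DFHS26}]
The \emph{closure} $\overline{\cH}$ consists of the pointwise ANDs of nonempty subsets of $\cH$. For a \emph{shift} $f\in\{0,1\}^{\cX}$, put $\cH^f=\{h\oplus f\mid h\in\cH\}$. Then
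\[
\ExThD(\cH)=\min_{f\in\{0,1\}^{\cX}}\ThD\big(\overline{\cH^f}\big).
\]
\end{definition}

\subsection{Our Results}

Manurangsi~\cite{Man26} proved the first hardness results for these dimensions and left two questions. Is the Extended threshold dimension complete for a class such as $\Pi_2$? Can the inapproximability factors be made almost linear? We answer both affirmatively. As in~\cite{Man26}, a class is given as a binary matrix. We write $n=|\cX|+|\cH|$.

\paragraph{Extended Threshold Dimension.}
Deciding whether $\ExThD(\cH)\ge k$ is in $\Pi_2$, and it is both NP-hard and co-NP-hard~\cite{Man26}. We study the following gap version, where $\alpha>1$ may depend on $n$.

\problembox{
\textbf{Problem:} \gapetd{\alpha}\\
\textbf{Input:} A class $\cH\subseteq\{0,1\}^{\cX}$ and an integer $d\ge1$.\\
\textbf{YES Case:} $\ExThD(\cH)\ge\alpha d$.\\
\textbf{NO Case:} $\ExThD(\cH)\le d$.}

Our main result is the following.

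\begin{theorem}\label{thm:main}
Deciding whether $\ExThD(\cH)\ge k$ is $\Pi_2$-complete. Moreover, \gapetd{\alpha} is $\Pi_2$-hard for every constant $\alpha\in(1,2)$, and even for $\alpha=2-n^{-\delta}$, where $\delta>0$ is an absolute constant.
\end{theorem}

The next theorem shows that the factor cannot be raised to $2$ unless NP $=$ co-NP.

\begin{theorem}\label{thm:np}
\gapetd{2} is in NP.
\end{theorem}

The closest precedent is due to Mossel and Umans~\cite{MU02}. For classes encoded by circuits, they showed that approximating the VC dimension is $\Sigma_3$-hard within $2-\varepsilon$ and is in AM within $2$. We borrow their idea of using list-decodable codes to approach the factor $2$. Our classes are explicit, so there is no circuit to check a witness, and we use PCPs of proximity instead. \Cref{thm:np} combines Helly's theorem with a linear programming argument of Austrin, Guruswami and H{\aa}stad~\cite{AGH17} for formulas in which half the literals of every clause can be satisfied.

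\paragraph{Threshold Dimension and (Semi-)Ladder Index.}
The second question of~\cite{Man26} also concerns two graph parameters. We write $\sim$ for adjacency.

\begin{definition}[Ladder and Semi-Ladder Indices~\cite{FPST19}]
In a bipartite graph $B$, left vertices $a_1,\dots,a_\ell$ and right vertices $b_1,\dots,b_\ell$ form a \emph{semi-ladder} of order $\ell$ if $a_i\not\sim b_i$ for all $i$ and $a_i\sim b_j$ for all $i>j$. They form a \emph{ladder} if also $a_i\not\sim b_j$ for all $i<j$. The maximum orders are denoted by $\SLI(B)$ and $\LI(B)$, respectively.
\end{definition}

For graphs, $n$ is the number of vertices. In~\cite{Man26}, factor $n^{o(1)}$ is ruled out for $\ThD$, $\ExThD$, $\LI$ and $\SLI$ under Gap-ETH, starting from hard instances of Densest $k$-Subgraph. Such instances are now available under weaker hypotheses (see~\cite[Section~5]{MIT26}), but their gap is still subpolynomial. We reduce from Clique instead.

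\begin{theorem}\label{thm:inapprox}
For each of $\ThD$, $\ExThD$, $\LI$ and $\SLI$, the following hold.
\begin{enumerate}
\item For every $\varepsilon\in(0,1)$, approximation within $n^{1-\varepsilon}$ is NP-hard.
\item For some constant $\gamma'>0$, there is no polynomial-time $n/2^{(\log n)^{1-\gamma'}}$-approximation unless NP has quasi-polynomial time algorithms.
\end{enumerate}
\end{theorem}

The exponent is optimal, since factor $n$ is trivial. Together, the three theorems show that \gapetd{\alpha} is $\Pi_2$-complete for constant $1<\alpha<2$ and NP-complete for $2\le\alpha\le n^{1-\varepsilon}$.

The proof of \Cref{thm:inapprox} follows the graph product method of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN13}. The factor $n^{1-\varepsilon}$ for $\SLI$ alone is essentially theirs, because semi-ladders correspond to semi-induced matchings in the bipartite complement. Their YES case provides an induced matching, which does not give a long ladder. We use an ordered product that does.

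\paragraph{Parameterized Complexity.}
The same product gives parameterized inapproximability from FPT $\ne$ W[1].

\begin{theorem}\label{thm:w1}
Let $g:\mathbb{N}\to\mathbb{N}_{\ge1}$ be computable, nondecreasing and unbounded. For each of $\ThD$, $\ExThD$, $\LI$ and $\SLI$, it is W[1]-hard, with parameter $k$, to distinguish value at least $k$ from value at most $k^{1-1/g(k)}$.
\end{theorem}

This is incomparable with the parameterized results of~\cite{Man26}, which exclude the larger factor $o(k)$ but assume Gap-ETH. Finally, Appendix~\ref{app:xp} shows that $\ExThD(\cH)\le d$ can be decided in polynomial time for every fixed $d$, despite the minimum over $2^{|\cX|}$ shifts.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$. The indicator of a set $S$ is $\bone_S$, the indicator of a statement $P$ is $\bone[P]$, and the constant functions are $\bzero$ and $\bone$. The clique number of $G$ is $\omega(G)$. Logarithms are to base two.

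\subsection{Promise Problems}

A promise problem is in NP (or $\Pi_2$) if some language in that class contains all its YES instances and none of its NO instances. All our reductions are deterministic and many-one. NP-hardness of approximation within $\alpha$ refers to distinguishing value at least $\alpha d$ from value at most $d$.

\subsection{Useful Properties of Threshold Dimensions}

\begin{definition}[Chain]
A \emph{chain} of length $\ell$ consists of $x_1,\dots,x_\ell\in\cX$ and $g_1,\dots,g_{\ell+1}\in\cH$ such that $g_i(x_j)\ne g_j(x_j)$ whenever $1\le j<i\le\ell+1$. It is an \emph{$f$-chain} if $g_j(x_j)=f(x_j)$ for all $j\in[\ell]$. Let $D(f)$ be the maximum length of an $f$-chain.
\end{definition}

The hypotheses in a chain are distinct, and deleting any of the pairs $(x_j,g_j)$ leaves a chain. The following is \cite[Lemma~1]{Man26} applied to $\cH^f$.

\begin{lemma}[\cite{Man26}]\label{lem:chain}
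$\ThD(\overline{\cH^f})=D(f)$ for every $f$. Hence $\ExThD(\cH)=\min_f D(f)$.
\end{lemma}

For a bipartite graph $B$, let $\cH_B$ be the class on the right vertices that consists of $\bone$ and the indicators of the neighborhoods of the left vertices. The next lemma combines observations from~\cite{Man26,DFHS26}.

\begin{lemma}\label{lem:sandwich}
Both $\ThD(\cH_B)$ and $\ExThD(\cH_B)$ lie in $[\LI(B)/2,\ \SLI(B)]$.
\end{lemma}
\begin{proof}
Both are at most $\ThD(\overline{\cH_B})=D(\bzero)$. In a $\bzero$-chain of length $\ell$, none of $g_1,\dots,g_\ell$ is $\bone$. The corresponding left vertices form a semi-ladder with $x_1,\dots,x_\ell$.

Now take a ladder of order $\ell$. Let $x_j=b_j$, let $t_{i-1}$ indicate the neighborhood of $a_i$, and let $t_\ell=\bone$. This shows $\ThD(\cH_B)\ge\ell$. Fix any $f$. The pairs $(x_j,t_{j-1})$ with $f(x_j)=0$, in increasing order of $j$ and followed by $t_\ell$, form an $f$-chain. So do the pairs $(x_j,t_j)$ with $f(x_j)=1$, in decreasing order and followed by $t_0$. One of these chains has length at least $\ell/2$.
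\end{proof}

\subsection{Codes, Expanders and PCPs of Proximity}

We use three standard tools. The first is the concatenation of a Reed--Solomon code with the Hadamard code.

\begin{lemma}[\cite{GS00,STV01}]\label{lem:code}
For every $m\ge1$ and $\eta\in(0,1/2)$ there is an injective $\F_2$-linear map $\Enc:\{0,1\}^m\to\{0,1\}^N$ with $N\le\poly(m/\eta)$ and relative distance at least $1/4$. In deterministic time $\poly(m/\eta)$ one can evaluate $\Enc$, and one can list all $a$ such that $\Enc(a)$ agrees with a given word in at least $(1/2+\eta)N$ positions.
\end{lemma}

The second is an explicit expander whose nontrivial normalized eigenvalues have absolute value at most $1/2$. Its two properties below follow from the mixing lemma and the hitting property of random walks.

\begin{lemma}[see \cite{Vad12,Alo21}]\label{lem:exp}
There is a constant $\Delta$ such that, for every $N$, one can construct in time $\poly(N)$ a $\Delta$-regular multigraph on $[N]$ with the following properties for all $t\ge1$.
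\begin{enumerate}
\item Any two sets of more than $2^{-t}N$ vertices each are joined by a walk of $t$ steps.
\item A uniformly random walk of $t$ steps stays inside a given set of at most $N/2$ vertices with probability at most $(3/4)^t$.
\end{enumerate}
\end{lemma}

The third is a low-error form of PCPs of proximity~\cite{BGHSV06,DR06,Din07}. Appendix~\ref{app:pcpp} derives it from the usual statement.

\begin{lemma}\label{lem:pcpp}
Let $\Psi_1,\dots,\Psi_N$ be circuits on common input variables $z\in\{0,1\}^M$, and let $\eta\in(0,1/2)$. In time polynomial in their total size and $1/\eta$, one can compute an integer $R\ge1$ and, for each $i$, a list of $R$ constraints. Each constraint of list $i$ reads $O(\log(1/\eta))$ Boolean variables from $z$ and from a private block $\pi_i$. Moreover:
\begin{enumerate}
\item If $\Psi_i(z)=1$, then some $\pi_i$ makes all constraints of list $i$ true.
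\item If $(z,\pi_i)$ satisfies more than $\eta R$ constraints of list $i$, then $z$ is within Hamming distance $M/10$ of an input accepted by $\Psi_i$.
\end{enumerate}
\end{lemma}

\section{\texorpdfstring{$\Pi_2$}{Pi2}-Hardness Results}

We prove \Cref{thm:main} through an intermediate problem about cliques. A \emph{labeled graph} is a graph $G$ with a map $\lambda:V(G)\to[N]$. For $A\subseteq[N]$, let $\omega_A$ be the maximum size of a clique whose labels all lie in $A$. For a vertex $u$, let $\Lambda(u)$ be the set of labels of the vertices not adjacent to $u$, including $u$ itself. Define
\[
\mu=\min_{A\subseteq[N]}\max\{\omega_A,\ \omega_{[N]\setminus A}\},
\qquad
\beta=\max_{u\in V(G)}\omega_{\Lambda(u)}.
\]
We first show that $\ExThD$ can express $\mu$ up to an error governed by $\beta$. We then construct hard instances for $\mu$ in which $\beta$ is small.

\subsection{From Labeled Graphs to Extended Threshold Dimension}

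The shift should choose the set $A$, and we must prevent it from gaining by splitting a label between the two sides. We therefore give each label a square grid of points. However the grid is filled with bits, either every row contains a $0$ or every column contains a $1$.

\begin{lemma}\label{lem:gadget}
Given a labeled graph with $\nu\ge1$ vertices, one can construct in polynomial time a class $\cH$ such that, for $T=6\nu^2$,
\[
T\mu\le\ExThD(\cH)\le T(\mu+\beta+1).
\]
\end{lemma}

\begin{proof}
Let $Y=V(G)\times[T]$. Distinct elements $(u,s),(v,s')\in Y$ are adjacent if $u=v$ or $u\sim v$ in $G$. No element is adjacent to itself. We say that $(u,s)$ \emph{lies over} $u$, and we give it the label $\lambda(u)$. The largest clique in $Y$ with labels in $A$ has size $T\omega_A$. The class is as follows.
\begin{itemize}
\item The domain is $\cX=\{(y,y')\in Y^2\mid\lambda(y)=\lambda(y')\}$.
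\item The hypotheses are $\bzero$, $\bone$ and, for each $w\in Y$,
\[
p_w(y,y')=\bone[w\sim y],\qquad q_w(y,y')=1-\bone[w\sim y'].
\]
\end{itemize}

\paragraph{(Completeness)}
We show that $D(f)\ge T\mu$ for every $f$. Let $A$ be the set of labels $i$ such that every $y$ of label $i$ has a partner $y'$ with $f(y,y')=0$. For each $i\notin A$ there is then an element $y^{(i)}$ of label $i$ with $f(y^{(i)},y')=1$ for all $y'$ of label $i$. Put $\ell=T\mu$.
\begin{itemize}
\item \textbf{Case I:} $\omega_A\ge\mu$. Take a clique $w_1,\dots,w_\ell$ in $Y$ with labels in $A$. Choose points $x_j=(w_j,y'_j)$ with $f(x_j)=0$. With $g_j=p_{w_j}$ and $g_{\ell+1}=\bone$, they form an $f$-chain.
\item \textbf{Case II:} $\omega_{[N]\setminus A}\ge\mu$. Take a clique $w_1,\dots,w_\ell$ with labels outside $A$. The points $x_j=(y^{(\lambda(w_j))},w_j)$ have $f(x_j)=1$. With $g_j=q_{w_j}$ and $g_{\ell+1}=\bzero$, they form an $f$-chain.
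\end{itemize}

\paragraph{(Soundness)}
Let $A$ attain the minimum defining $\mu$. Set $f(y,y')=0$ if $\lambda(y)\in A$, and $f(y,y')=1$ otherwise. Consider an $f$-chain of length $\ell$, with points $x_i=(y_i,y'_i)$ and hypotheses $g_i$. Call an index $i\in[\ell]$
\begin{itemize}
\item \emph{positive} if $f(x_i)=0$ and $g_i=p_{y_i}$,
\item \emph{negative} if $f(x_i)=1$ and $g_i=q_{y'_i}$,
\item \emph{stray} otherwise.
\end{itemize}

If $j<i$ are both positive, then $g_i(x_j)=1$, so $y_i\sim y_j$. Thus the elements $y_i$ at positive indices form a clique with labels in $A$. Likewise, the elements $y'_i$ at negative indices form a clique with labels outside $A$. So each of these two types occurs at most $T\mu$ times.

We claim that one of the two types occurs at most $T\beta$ times. We may assume that both occur. Let $i$ be the last index that is not stray. Suppose that $i$ is positive and $y_i$ lies over $u$. Every negative index $j$ precedes $i$, so $p_{y_i}(x_j)=0$, that is, $y_i\not\sim y_j$. Hence $\lambda(y'_j)=\lambda(y_j)\in\Lambda(u)$. The clique given by the negative indices therefore has size at most $T\beta$. If instead $i$ is negative and $y'_i$ lies over $u$, then every positive $j$ has $q_{y'_i}(x_j)=1$. This gives $y'_i\not\sim y'_j$ and $\lambda(y_j)\in\Lambda(u)$, so there are at most $T\beta$ positive indices.

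It remains to count stray indices. At most two have $g_i\in\{\bzero,\bone\}$. Consider those with $g_i=p_{w_i}$ for some $w_i$. Group them by the pair $(u,v)$ such that $w_i$ lies over $u$ and $y_i$ lies over $v$. Within a group, $f(x_i)$ has a common value $b$. For indices $j<i$ of the group we have
\[
\bone[w_i\sim y_i]=b,\qquad \bone[w_i\sim y_j]=1-b,
\]
and the first equation holds for every index of the group.
\begin{itemize}
\item If $u\ne v$, both indicators equal $\bone[u\sim v]$. So the group has at most one index.
\item If $u=v$ and $b=0$, then $w_i=y_i$ and $i$ is positive. So the group is empty.
\item If $u=v$ and $b=1$, then $w_i=y_j$ for all $j<i$ in the group. A second and a third index would have the same hypothesis, so the group has at most two indices.
\end{itemize}
This accounts for at most $2\nu^2$ indices. The same count applies to the hypotheses $q_w$, with $y'_i$ in place of $y_i$ and $1-f$ in place of $f$. There are thus at most $4\nu^2+2\le T$ stray indices, and $\ell\le T(\mu+\beta+1)$.
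\end{proof}

\subsection{From Quantified Satisfiability to Labeled Graphs}

We reduce from the $\Pi_2$-complete problem of deciding a sentence
\[
\Phi:\quad\forall a\in\{0,1\}^m\ \exists b\ \ \varphi(a,b),
\]
where $\varphi$ is a Boolean formula. By adding unused universal variables, we assume that $m$ exceeds the length of $\varphi$, the length of $b$, and any constant we need.

\begin{lemma}\label{lem:labeled}
There is a constant $c>0$ and a polynomial-time algorithm that maps $\Phi$ to a labeled graph, an integer $K\ge1$ and a number $0<\eta\le m^{-c}$ such that:
\begin{itemize}
\item If $\Phi$ is true, then $\mu\ge K$.
\item If $\Phi$ is false, then $\mu+\beta+1\le(1/2+14\eta)K$.
\end{itemize}
\end{lemma}

In the construction, a large clique encodes a set $S$ of half the labels. It also encodes a witness $b$ for each of the few assignments $a$ whose codewords might split $S$ unevenly. An assignment with no witness therefore splits every such set almost evenly. The graph is a consistency graph in the style of~\cite{FGLSS96}. To keep $\beta$ small, we check consistency between different labels only along an expander.

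\begin{proof}[Proof of \Cref{lem:labeled}]
Let $t$ be the largest integer with $(2\Delta)^t\le m/2$, and put $\eta=2^{-t}$. Then $1/m\le\eta\le m^{-c}$ for a constant $c>0$. Take $\Enc:\{0,1\}^m\to\{0,1\}^N$ from \Cref{lem:code}, and note that $N\ge m$. Put $h=\lceil N/2\rceil$.

Call $i,i'\in[N]$ \emph{linked} if they are equal or are joined by a walk of $t$ steps in the graph of \Cref{lem:exp}. The number of labels linked to a given label is at most
\begin{equation}\label{eq:degree}
\Delta^t+1\le 2\Delta^t\le\eta m\le\eta N.
\end{equation}
Any two sets of more than $\eta N$ labels each have a link between them.

For $S\subseteq[N]$, let $\cL(S)$ be the set of all $a$ such that $\Enc(a)$ agrees with one of $\bzero,\bone,\bone_S,\bone_{[N]\setminus S}$ in at least $(1/2+\eta)N$ positions. This list can be computed in time $\poly(m)$. Suppose that $a\notin\cL(S)$. Let $A$ be the support of $\Enc(a)$, and let $e$ be the number of positions where $\bone_A$ and $\bone_S$ agree. Both $|A|$ and $e$ are within $\eta N$ of $N/2$, and
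\[
|S\cap A|-|S\setminus A|=(e-N/2)+(|A|-N/2).
\]
Consequently,
\begin{equation}\label{eq:split}
\max\{|S\cap A|,\ |S\setminus A|\}\le|S|/2+\eta N.
\end{equation}

A \emph{certificate} consists of a set $S\subseteq[N]$ of size $h$ and, for each $a\in\cL(S)$ in lexicographic order, a string $b$ with $\varphi(a,b)=1$. We pad certificates to a common length $m'=\poly(m)$, with $m'>20$. Let $\Cod:\{0,1\}^{m'}\to\{0,1\}^M$ be a linear code of relative distance at least $1/4$, again from \Cref{lem:code}. For $i\in[N]$, define
\[
P_i=\{\Cod(\sigma)\mid\sigma\text{ is a certificate whose set contains }i\}.
\]
Membership in $P_i$ can be tested in polynomial time: invert $\Cod$ by Gaussian elimination and check the certificate. So we can construct circuits accepting $P_1,\dots,P_N$. Apply \Cref{lem:pcpp} to them, obtaining $N$ lists of $R$ constraints. Put $K=hR$, and define $G$ as follows.
\begin{itemize}
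\item There is a vertex $(i,r,\tau)$, with label $i$, for each satisfying assignment $\tau$ to the variables read by the $r$-th constraint of list $i$.
\item Distinct vertices $(i,r,\tau)$ and $(i',r',\tau')$ are adjacent unless $i,i'$ are linked and $\tau,\tau'$ disagree on a common variable.
\end{itemize}
Each constraint has $\poly(1/\eta)$ assignments, so the construction takes polynomial time. If $G$ has no vertices, we take $\mu=\beta=0$.

A clique contains at most one vertex for each pair $(i,r)$, and hence at most $R$ vertices of each label. Every label in $\Lambda(u)$ is linked to $\lambda(u)$. By \eqref{eq:degree},
\begin{equation}\label{eq:beta}
\beta+1\le2\eta NR.
\end{equation}

\paragraph{(Completeness)}
Suppose that $\Phi$ is true, and let $A\subseteq[N]$. Either $A$ or its complement contains a set $S$ of size $h$. Every $a$ has a witness, so $S$ extends to a certificate $\sigma$. Set $z=\Cod(\sigma)$. For each $i\in S$, choose $\pi_i$ so that all of list $i$ is satisfied. Restricting this single assignment to the $hR$ constraints of these lists gives a clique with labels in $S$. Thus $\mu\ge K$.

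\paragraph{(Soundness)}
Suppose that $\varphi(a^*,\cdot)$ is unsatisfiable, and let $A$ be the support of $\Enc(a^*)$. The set $S$ of any certificate has $a^*\notin\cL(S)$, so it satisfies \eqref{eq:split}.

Let $Q$ be a clique whose labels all lie in $A$ or all lie outside $A$. Call a label \emph{heavy} if more than $\eta R$ vertices of $Q$ carry it. We will attach a codeword to each heavy label, and then show that almost all heavy labels receive the same codeword.

Fix a heavy label $i$. The assignments $\tau$ of its vertices in $Q$ are mutually consistent. Let $Z_i\subseteq\{0,1\}^M$ be the nonempty subcube of strings $z$ that agree with all of them. Each $z\in Z_i$ extends to an assignment satisfying more than $\eta R$ constraints of list $i$. So $z$ is within $M/10$ of a word of $P_i$, and this word is unique by the distance of $\Cod$. If $z,z'\in Z_i$ differ in one coordinate, their words are within $M/5+1<M/4$ of each other and must coincide. Since a subcube is connected, one word $c_i\in P_i$ serves all of $Z_i$.

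If heavy labels $i,i'$ are linked, then their vertices in $Q$ are mutually consistent. In that case $Z_i\cap Z_{i'}\ne\emptyset$, and so $c_i=c_{i'}$. Partition the heavy labels into classes according to $c_i$. There are no links between different classes.

We claim that at most $3\eta N$ heavy labels lie outside a largest class. If that class has more than $\eta N$ labels, expansion leaves at most $\eta N$ labels for the other classes. Otherwise every class has at most $\eta N$ labels. If there were then more than $3\eta N$ heavy labels, some union of classes would have size in $(\eta N,2\eta N]$. More than $\eta N$ heavy labels would remain outside it, contradicting expansion.

All labels in one class belong to the set $S$ of a single certificate, and they lie on one side of $A$. By \eqref{eq:split}, a class has at most $h/2+\eta N$ labels. So there are at most $h/2+4\eta N$ heavy labels. The other labels contribute at most $\eta NR$ vertices to $Q$ in total. It follows that $\mu\le R(h/2+5\eta N)$. Using \eqref{eq:beta} and $N\le2h$, we obtain
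\[
\mu+\beta+1\le R(h/2+7\eta N)\le(1/2+14\eta)K.\qedhere
\]
\end{proof}

We can now combine the two reductions.

\begin{proof}[Proof of \Cref{thm:main}]
Membership in $\Pi_2$ follows from \Cref{lem:chain}. For hardness, apply \Cref{lem:labeled}. If the graph has no vertices, then $\Phi$ is false and we output a fixed NO instance. Otherwise apply \Cref{lem:gadget}, and set $d=\lfloor(1/2+14\eta)TK\rfloor\ge1$.

If $\Phi$ is false, then $\ExThD(\cH)\le d$. If $\Phi$ is true, then
\[
\ExThD(\cH)\ge TK\ge\frac{2d}{1+28\eta}\ge(2-56\eta)d.
\]
For large $m$, the factor $2-56\eta$ exceeds any given constant below $2$. Also, $n\le m^{c'}$ for an absolute constant $c'$. With $\delta=c/(2c')$ and $m$ large, we have $56\eta\le m^{-c/2}\le n^{-\delta}$. Finally, taking $k=d+1$ gives hardness of the exact problem.
\end{proof}

The value $D(f)$ can be computed with an NP oracle. So, unless the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$, even such an oracle does not allow one to find in polynomial time a shift within a factor $2-\varepsilon$ of optimal.

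\section{NP Membership at Factor Two}\label{sec:np}

We relax shifts to points $p\in[0,1]^{\cX}$. For a chain $C$ of length $\ell$, define
\[
\score_C(p)=\sum_{j=1}^{\ell}\big(1-|p(x_j)-g_j(x_j)|\big),
\qquad
W_C=\{p\in[0,1]^{\cX}\mid\score_C(p)\le d\}.
\]
Each summand is $p(x_j)$ or $1-p(x_j)$, so $W_C$ is a polytope. For Boolean $f$, the score counts the indices with $g_j(x_j)=f(x_j)$. Deleting the other indices leaves an $f$-chain. Therefore
\begin{equation}\label{eq:valid}
D(f)\le d\quad\Longrightarrow\quad f\in W_C\ \text{ for every chain }C.
\end{equation}

\begin{proof}[Proof of \Cref{thm:np}]
The witness is a point $x\in\cX$ and a nonempty list of at most $2(|\cX|+1)$ chains. It has polynomial size, since the hypotheses in a chain are distinct. The verifier checks the chains. It then solves two linear programs to confirm that no point $p$ common to the listed polytopes has $p(x)\in\{0,1\}$.

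\paragraph{(Completeness)}
Suppose that $\ExThD(\cH)\ge2d$. Let $W$ be the intersection of $W_C$ over all chains. We claim that every $p\in W$ has a coordinate equal to $1/2$. Otherwise, round $p$ to the nearest Boolean $f$ and take an $f$-chain $C$ of length $2d$. Every summand of $\score_C(p)$ exceeds $1/2$, so $p\notin W_C$.

A convex set covered by finitely many hyperplanes lies in one of them. Hence some $x$ satisfies $p(x)=1/2$ for all $p\in W$; if $W$ is empty, any $x$ will do. For each $b\in\{0,1\}$, the finitely many convex sets $W_C\cap\{p\mid p(x)=b\}$ have empty intersection. By Helly's theorem, at most $|\cX|+1$ of them already have empty intersection. The two subfamilies give an accepted witness.

\paragraph{(Soundness)}
Suppose that $D(f)\le d$. By \eqref{eq:valid}, $f$ lies in every listed polytope, and $f(x)\in\{0,1\}$. So the verifier rejects.
\end{proof}

\section{Hardness of Approximation}

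\subsection{From Clique to (Semi-)Ladder Index}

Let $G$ be a graph with linearly ordered vertices. Let $G^{\ge}$ be the bipartite graph on two copies of $V(G)$ in which a left vertex $u$ and a right vertex $v$ are adjacent if $u=v$, or if $u>v$ and $u\sim v$ in $G$.

For a bipartite graph $B$, define a bipartite graph $G\odot B$ as follows. Its left vertices are the pairs $(u,a)$ with $u\in V(G)$ and $a$ a left vertex of $B$. Its right vertices $(v,b)$ are defined in the same way. We put $(u,a)\sim(v,b)$ exactly when
\[
(u=v\text{ and }a\sim b\text{ in }B)\qquad\text{or}\qquad(u>v\text{ and }u\sim v\text{ in }G).
\]

\begin{lemma}\label{lem:product}
$\LI(G\odot B)\ge\omega(G)\LI(B)$ and $\SLI(G\odot B)\le\omega(G)\SLI(B)+\SLI(G^{\ge})$.
\end{lemma}
\begin{proof}
Take a clique $u_1<\dots<u_{\omega(G)}$ and a maximum ladder $(a_i,b_i)_i$ of $B$. List the vertices $(u_s,a_i)$ and $(u_s,b_i)$ in lexicographic order of $(s,i)$. They form a ladder, which proves the first inequality.

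For the second, consider a semi-ladder with left vertices $(u_i,a_i)$ and right vertices $(v_i,b_i)$. Edges of $G\odot B$ project to edges of $G^{\ge}$, and non-edges with $u\ne v$ project to non-edges. So the indices with $u_i\ne v_i$ give a semi-ladder of $G^{\ge}$.

Among the indices with $u_i=v_i$, any two different values of $u_i$ are adjacent in $G$. Thus at most $\omega(G)$ values occur. The indices sharing one value give a semi-ladder of $B$.
\end{proof}

\subsection{Almost Linear Factors}

We use the following hardness of Clique.

\begin{theorem}[\cite{Has99,Zuc07}]\label{thm:clique}
Let $G$ have $\nu$ vertices. For every $\xi\in(0,1/2)$, it is NP-hard to distinguish $\omega(G)\ge\nu^{1-\xi}$ from $\omega(G)\le\nu^{\xi}$. Moreover, for some $\gamma\in(0,1)$, no quasi-polynomial time algorithm approximates $\omega(G)$ within $\nu/2^{(\log\nu)^{1-\gamma}}$ unless NP has quasi-polynomial time algorithms.
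\end{theorem}

\begin{proof}[Proof of \Cref{thm:inapprox}]
Let $B_0$ have one vertex on each side and no edge, so that $\LI(B_0)=\SLI(B_0)=1$. Put $B_r=G\odot B_{r-1}$ and $\omega=\omega(G)$. Since $\SLI(G^{\ge})\le\nu$, \Cref{lem:product} gives
\[
\omega^r\le\LI(B_r)\le\SLI(B_r)\le\omega^r+\nu(1+\omega+\dots+\omega^{r-1})\le2r\nu\,\omega^r.
\]
By \Cref{lem:sandwich}, all four parameters of $B_r$ and $\cH_{B_r}$ lie in
\begin{equation}\label{eq:range}
[\,\omega^r/2,\ 2r\nu\,\omega^r\,].
\end{equation}
In each case $\nu^r\le n\le3\nu^r$.

For the first part, take $\xi=\varepsilon/4$ and $r=\lceil4/\varepsilon\rceil$. The reduction runs in polynomial time. For $\nu\ge12r$, the ratio between the YES and NO bounds is at least
\[
\frac{\nu^{r(1-\varepsilon/2)}}{4r\nu}\ge\nu^{r(1-\varepsilon)}\cdot\frac{\nu}{4r}\ge n^{1-\varepsilon}.
\]

For the second part, take $r=\lceil(\log\nu)^\gamma\rceil$ and $\gamma'=\gamma/3$. The reduction runs in quasi-polynomial time. For large $\nu$,
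\[
(\log n)^{1-\gamma'}\ge(\log\nu)^{1+\gamma/3}\ge5\log\nu,
\]
so the assumed approximation factor is at most $3\nu^{r-5}$. By \eqref{eq:range}, we can then estimate $\omega^r$ within $12r\nu^{r-4}\le\nu^{r-2}$. This estimates $\omega$ within $\nu^{1-2/r}\le\nu/2^{(\log\nu)^{1-\gamma}}$, and \Cref{thm:clique} applies.
\end{proof}

\subsection{Parameterized Inapproximability}

In a parameterized reduction, the error $\SLI(G^{\ge})$ must be bounded in terms of the parameter. We start from the graph of Chen, Feng, Laekhanukit and Liu~\cite{CFLL25}, who simplified the gap reductions for Clique of~\cite{Lin21,KK22}. The additional step is to bound its semi-ladders when the input uses only equality constraints.

\begin{proof}[Proof of \Cref{thm:w1}]
We reduce from deciding whether a graph $G_0$ with at least one edge has a clique of size $\kappa_0\ge3$. For each two-element subset of $[\kappa_0]$, form the set of maps sending its elements to the two ends of an edge of $G_0$. Call these disjoint sets $V_1,\dots,V_\kappa$, where $\kappa=\binom{\kappa_0}{2}$, and let $V$ be their union. Two maps are \emph{compatible} if they agree on their common domain. Then $G_0$ has a $\kappa_0$-clique exactly when there are pairwise compatible $u^c\in V_c$, $c\in[\kappa]$.

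Choose the least prime $q\ge16\kappa^2$ with $g(2q^{3\kappa})\ge8\kappa$, and the least $e\ge1$ with $q^e\ge|V|$. Identify the elements of $V$ with vectors $(1,\zeta,\dots,\zeta^7)$ for distinct $\zeta\in\F_{q^e}$. Any eight of them are linearly independent over $\F_q$. Define $G$ as follows.
\begin{itemize}
\item The vertices are the pairs $(\br,\bp)\in\F_q^\kappa\times\F_{q^e}^8$. They are ordered first by $\br$, using any fixed order.
\item For vertices $(\br,\bp)$ and $(\br',\bp')$, let $I=\{c\mid r_c\ne r'_c\}$. They are adjacent if $|I|\ge3$. They are also adjacent if $|I|\in\{1,2\}$ and $\bp-\bp'=\sum_{c\in I}(r_c-r'_c)u^c$ for some compatible $u^c\in V_c$. There are no other edges.
\end{itemize}
The graph has at most $q^\kappa(q|V|)^8$ vertices.

\paragraph{(Completeness)}
If $u^1,\dots,u^\kappa$ are pairwise compatible, the vertices $(\br,\sum_c r_cu^c)$ form a clique of size $q^\kappa$.

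\paragraph{(Soundness)}
Suppose that a clique has more than $\kappa q^{\kappa-1}$ vertices. Their first components are distinct. In each coordinate direction, at most $q^{\kappa-1}$ of these are alone on their line. So the clique contains a vertex $(\br,\bp)$ and, for each $c$, a vertex $(\br+s_c\mathbf{e}_c,\ \bp+s_cu^c)$ with $s_c\ne0$ and $u^c\in V_c$. Here $\mathbf{e}_c$ is the $c$-th unit vector. These vertices are pairwise adjacent, so by linear independence the $u^c$ are pairwise compatible. Thus $\omega(G)\le\kappa q^{\kappa-1}$ in the NO case.

\paragraph{(Bounding the error)}
We claim that $\SLI(G^{\ge})\le4q^{2\kappa}$. It suffices to exclude a semi-ladder with left vertices $(\br,\bp_i)$ and right vertices $(\br',\bp'_i)$, $i\in[5]$, for fixed $\br,\br'$.

If $\br\le\br'$, edges can only join two copies of the same vertex. Then $\br=\br'$ and $\bp_2=\bp'_1=\bp_3=\bp'_2$, so the second pair is an edge, a contradiction. Now let $\br>\br'$. Since a non-edge exists, $|I|\le2$. For $i>j$, write
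\[
\bp_i-\bp'_j=\sum_{c\in I}(r_c-r'_c)\,u^c_{ij}
\]
with compatible $u^c_{ij}\in V_c$. For all $i,j$ we have
\begin{equation}\label{eq:square}
(\bp_i-\bp'_j)+(\bp_5-\bp'_1)=(\bp_i-\bp'_1)+(\bp_5-\bp'_j).
\end{equation}
When $1<j<i<5$, this is a linear relation among at most eight elements of $V$. Since $q$ is odd, $u^c_{51}$ has a nonzero coefficient on the left. Hence $u^c_{51}\in\{u^c_{i1},u^c_{5j}\}$. It follows that, for each $c$, at most one $i\in\{2,3,4\}$ has $u^c_{51}\notin\{u^c_{i1},u^c_{5i}\}$.

We can therefore choose $i\in\{2,3,4\}$ and elements $w^c\in V_c$ such that
\[
\{w^c,u^c_{51}\}=\{u^c_{i1},u^c_{5i}\}\quad\text{as multisets, for every }c\in I.
\]
By \eqref{eq:square} with $j=i$, we get $\bp_i-\bp'_i=\sum_{c\in I}(r_c-r'_c)w^c$. If $I=\{c,c'\}$, restrict the maps in both multiset equations to their common domain. The restrictions of $u^c_{51},u^c_{i1},u^c_{5i}$ equal those of $u^{c'}_{51},u^{c'}_{i1},u^{c'}_{5i}$, respectively. So $w^c$ and $w^{c'}$ have equal restrictions and are compatible. Whether $|I|$ is $1$ or $2$, the $i$-th pair is an edge. This contradiction proves the claim.

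\medskip
Finally, put $T=4q^{2\kappa}$. Let $B$ have both sides equal to $[T]$, with $i\sim j$ exactly when $i>j$. Then $\LI(B)=\SLI(B)=T$. Output $G\odot B$ or $\cH_{G\odot B}$, with $k=q^\kappa T/2=2q^{3\kappa}$. By Lemmas~\ref{lem:sandwich} and~\ref{lem:product}, all four parameters are at least $k$ in the YES case. In the NO case they are at most
\[
(\kappa q^{\kappa-1}+1)T\le\frac{4\kappa}{q}\,k\le\frac{k}{\sqrt q}\le k^{1-1/g(k)},
\]
because $k\le q^{4\kappa}$ and $g(k)\ge8\kappa$. Both $q$ and $k$ are computable from $\kappa_0$ alone, so this is an FPT reduction.
\end{proof}

\section{Conclusion and Open Questions}

Approximating the Extended threshold dimension is $\Pi_2$-complete for constant factors below $2$, and NP-complete for factors from $2$ to $n^{1-\varepsilon}$. The Threshold dimension and the ladder index are also NP-hard to approximate within $n^{1-\varepsilon}$. Two questions remain. First, is it $\Pi_2$-hard to distinguish $\ExThD(\cH)\ge2d-1$ from $\ExThD(\cH)\le d$? Second, can the factor in \Cref{thm:w1} be raised to every $o(k)$, assuming only FPT $\ne$ W[1]?

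\appendix

\section{PCPs of Proximity with Low Error}\label{app:pcpp}

We start from the following standard statement.

\begin{theorem}[\cite{BGHSV06,DR06,Din07}]\label{thm:pcpp}
A polynomial-time algorithm maps any circuit $\Psi$ with inputs $z\in\{0,1\}^M$ to a nonempty list of constraints, each reading $O(1)$ Boolean variables from $z$ and an auxiliary block $\pi$. If $\Psi(z)=1$, some $\pi$ satisfies all constraints. If no accepted input is within distance $M/10$ of $z$, every $\pi$ satisfies at most half of them.
\end{theorem}

\begin{proof}[Proof of \Cref{lem:pcpp}]
Apply \Cref{thm:pcpp} to $\Psi_i$, and place the expander of \Cref{lem:exp} on the resulting constraints. Let $t$ be least with $(3/4)^t\le\eta/2$. For each walk of $t$ steps, form the conjunction of the constraints it visits. Each conjunction reads $O(\log(1/\eta))$ variables, and the list grows by a factor $\Delta^t=\poly(1/\eta)$. Completeness is preserved. An assignment satisfying at most half of the old constraints satisfies at most an $\eta/2$ fraction of the new ones.

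Let $R_i$ be the length of the new list, and put $R=\max_iR_i$. Repeat each list cyclically until it has length $R$. Each entry appears at most $\lceil R/R_i\rceil\le2R/R_i$ times, so the satisfied fraction at most doubles.
\end{proof}

\section{On Classes of Bounded Extended Threshold Dimension}\label{app:xp}

The relaxation of \Cref{sec:np} also yields an exact algorithm. The reason is that, once duplicate points are removed, any two good shifts differ in few places.

\begin{theorem}
For $d\ge1$, one can decide whether $\ExThD(\cH)\le d$ in time $2^{2^{O(d)}}n^{O(d)}$.
\end{theorem}

\begin{proof}
Suppose that all hypotheses take equal values at two points $x,x'$. Deleting $x'$ cannot increase $\ExThD$. It cannot decrease it either: extend a shift by $f(x')=f(x)$, and replace $x'$ by $x$ in any $f$-chain. So we may assume that no such pair exists.

Use linear programming to find a point common to the polytopes $W_C$ of all $n^{O(d)}$ chains of length $2d+1$. If there is none, reject; this is correct by \eqref{eq:valid}. Otherwise round the point to a nearest Boolean $f_0$. An $f_0$-chain of length $2d+1$ would have score at least $d+1/2$ at that point. Hence $D(f_0)\le2d$.

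Let $D(f)\le d$, let $Z=\{x\mid f(x)\ne f_0(x)\}$, and put $s=3d+3$. We claim that $|Z|<2^{s+1}$. Suppose not. At most two points share any column of the matrix of $\cH^f$, so some $Z_s\subseteq Z$ of size $2^s$ has pairwise distinct columns. For $i=s,\dots,1$, choose $g_i\in\cH$ such that $g_i\oplus f$ is not constant on $Z_i$. Let $Z_{i-1}$ be a larger of its two level sets in $Z_i$, and pick $x_i$ from the other one. These choices are possible because $|Z_i|\ge2^i$.

For $j<i$, the function $g_i\oplus f$ takes different values at $x_j$ and $x_i$. Hence the pairs $(x_i,g_i)$ with $g_i(x_i)=f(x_i)$ form an $f$-chain once their last point is dropped. There are at most $d+1$ such pairs. Since $f_0=1-f$ on $Z$, the other pairs form an $f_0$-chain in the same way, and there are at most $2d+1$ of them. This gives $s\le3d+2$, a contradiction.

Now run a search tree from $f_0$. At a node $f'$, look for an $f'$-chain of length $d+1$ by enumeration, and accept if there is none. Otherwise, every $f$ with $D(f)\le d$ differs from $f'$ at one of the chain's $d+1$ points. Branch on which of these points to flip. If such an $f$ exists, some branch moves closer to it at every step, so depth $2^{3d+4}$ suffices. The tree has $2^{2^{O(d)}}$ nodes, and each takes time $n^{O(d)}$.
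\end{proof}

\end{document}
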